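# Global Convergence of Gradient Dynamics for Multimodal Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The existing theory of center–radius co-optimization covers unimodal scalar responses and assumes that training succeeds. We prove global convergence of two gradient dynamics for multimodal responses with a bounded density on a unit cube.

At a fixed covariate and for a scalar response, continuous-time noisy gradient ascent on the endpoints of $K$ intervals has relaxation time at most $\mathrm{poly}(K,1/T)\,e^{\Delta_K/T}$. Here $T$ is the noise level and $\Delta_K$ is the excess mass gained from one more interval. The exponent is sharp. Hence $K$ intervals approximate the highest density region of any $K$-modal density in polynomial time, although the objective can have $2^K$ locally optimal sets.

With covariates and in any response dimension, we train a soft indicator against a Lagrange multiplier that receives the current volume as an input. For wide two-layer networks and compactly supported covariates, the resulting randomized conformal sets converge in conditional coverage and volume, with no smoothness of the density. For regions of finite perimeter and a bounded covariate density, a multiscale version attains the minimax rate $n^{-1/(p+\max\{q,2\})}$ up to a logarithm, where $p$ and $q$ are the covariate and response dimensions.

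## 1 Introduction

Conformal prediction gives any score finite-sample marginal coverage [1]. Whether the sets are small and conditionally reliable depends on how the score was trained. The benchmark is the conditional highest density region (HDR), the smallest set of conditional probability $1-\alpha$.

Su, Zhou and Luo [2] approach this benchmark without estimating a density. Their method, CoCP, moves an interval toward its denser endpoint and adjusts its radius to keep the coverage. For a unimodal density this push–pull motion stops only at the HDR. They leave three issues open: several modes, multivariate responses, and the consistency of the trained networks, which their main theorem assumes.

Several modes create two obstacles. First, an endpoint feels only the density at its own position, so a missed mode exerts no force. Second, the components must share a density threshold $\lambda(x)$, which can be a very rough function of $x$ even when the HDR is simple. Our contributions address both.

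1. **A sharp law for endpoint dynamics.** At a fixed covariate, the barrier faced by noisy push–pull on $K$ intervals is the gain in excess mass from one more interval. The prefactor is polynomial in $K$ (Theorem 1), and the barrier vanishes for densities with at most $K$ modes.
2. **A multiplier that need not learn the threshold.** Once the multiplier sees the current volume, a two-valued function of that volume can replace $1/\lambda(x)$ (Lemma 1). Gradient training of a soft indicator then converges globally, with an error governed by how well the HDR and its volume can be approximated (Theorem 3).
3. **Guarantees without a consistency assumption.** For bounded conditional densities, we obtain a nearly minimax rate over regions of finite perimeter (Theorem 5) and consistency of wide networks (Theorem 6).

## 2 Related Work

Most guarantees for conditional HDRs pass through an estimate of the conditional distribution [3, 4, 5]. In Ohn's minimax theory [6], the volume bound requires a ranking function that is accurate near the level set. Some assumption is unavoidable [7], and the shortest interval admits no strictly consistent loss in general [8]. Braun, Jordan and Bach [9] optimize conditional level sets directly. Kiyani, Pappas and Hassani [10] use a Lagrangian whose multiplier depends on the covariate alone; Example 1 shows that this can miss the HDR even in a correctly specified model.

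At one covariate, dynamic programming finds a nearly optimal union of intervals [5], and does so faster than our diffusion. Theorem 1 asks whether *local* endpoint motion can find it. Its exponent is the excess-mass difference that Müller and Sawitzki [11] introduced to test multimodality. General annealing theory expresses such exponents as critical depths, with prefactors exponential in the dimension [12]. We obtain a polynomial prefactor by adapting the complementary-configuration argument of Jerrum and Sinclair [13].

The covariate results use several existing tools: hinge losses for level sets [14], coverage tests that depend on the forecast [15], the Prod update [16], spatially adaptive dyadic bounds [17], and the linearization of wide networks [18].

## 3 The Geometry of Multimodal Sets and Noisy Push–Pull Dynamics

Let $Y\in[0,1]^q$ have conditional density $f(y\mid x)\le M$, so $M\ge1$. Fix a jointly measurable HDR $C^*(x)$. It has conditional probability $1-\alpha$, with $f\ge\lambda(x)$ on it and $f\le\lambda(x)$ off it. Write $v^*(x)$ for its volume. Its complement has mass $\alpha$ and volume at most one, so
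$$\alpha\le\lambda(x)\le M.$$

In this section $q=1$, and $x$ is fixed and suppressed. For $t\in[0,1]^{2K}$, let $C(t)$ be the set of points with an odd number of coordinates of $t$ to their left. These sets are the unions of at most $K$ intervals. For a level $\lambda$, put
$$\mathcal E(t)=\int_{C(t)}(f-\lambda),\qquad E_K=\max_{t\in[0,1]^{2K}}\mathcal E(t),\qquad \Delta_K=E_{K+1}-E_K .$$
For a component with center $m$ and radius $h$, we have $\partial\mathcal E/\partial m=f(m+h)-f(m-h)$. This is the push–pull force of [2].

**Local optima.** Suppose $f>\lambda$ on $K$ separated intervals and $f<\lambda$ outside their closures. Cover any subfamily of them, and park the unused intervals, with zero width, where $f<\lambda$. Each of these $2^K$ choices is a local maximum of $\mathcal E$.

**Noisy dynamics.** Consider
$$dt_\tau=\nabla\mathcal E(t_\tau)\,d\tau+\sqrt{2T}\,dB_\tau, \tag{1}$$
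reflected at the faces of the cube. Its stationary density is $\pi\propto e^{\mathcal E/T}$. The relaxation time $\tau_{\rm rel}$ of the set $C(t_\tau)$ is the least constant such that
$$\operatorname{Var}_\pi\varphi\le\tau_{\rm rel}\,T\int|\nabla\varphi|^2\,d\pi$$
for all Lipschitz $\varphi$ that are symmetric in the coordinates.

**Theorem 1 (Relaxation time).** *If $|f-\lambda|\le H$, then for all $K\ge1$ and $T>0$,*
$$\tau_{\rm rel}\le1600\,K^5\,T^{-1}(1+H/T)^3\,e^{\Delta_K/T}.$$
*If $\Delta_K>0$, then $T\log\tau_{\rm rel}\to\Delta_K$ as $T\to0$.*

The proof uses only the bound on $f-\lambda$, so it also applies to a smoothed empirical density. The mechanism is that an interval of nearly zero width costs almost nothing and can travel anywhere. The only barrier is the price of freeing one interval.

**Corollary 1 (Polynomial-time convergence).** *Suppose every set $\{f>\lambda\}$ is a union of at most $K$ intervals. Start each run of (1) from any law with density at most $R_0$, and choose $\lambda$ by bisection on coverage. With probability at least $1-\zeta$, splicing two of the outputs gives a union of at most $2K$ intervals with coverage $1-\alpha$ and length at most $v^*+\varepsilon$. The total duration is polynomial in $K$, $M$, $1/\varepsilon$, $1/\zeta$, $1/(\alpha(1-\alpha))$ and $\log R_0$.*

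In particular, the start may be a small random perturbation of the worst local optimum.

## 4 Co-optimizing the Set and a Volume-Aware Multiplier

We now allow covariates and any $q$. We replace the moving endpoints by a *soft set* $u(x,y)\in[0,1]$, the probability that a randomized prediction set contains $y$. Define its volume, volume error and coverage error by
$$v_u(x)=\int u\,dy,\qquad \delta_u(x)=v_u(x)-v^*(x),\qquad e_u(x)=\int uf\,dy-(1-\alpha).$$
Our risk is the sum of the two mean absolute errors:
$$\mathcal R(u)=\mathbb E|e_u(X)|+\mathbb E|\delta_u(X)| .$$
The Neyman–Pearson argument gives, at each $x$,
$$\lambda\delta_u-e_u=\int|u-\mathbf 1_{C^*}|\,|f-\lambda|\,dy\ \ge0. \tag{2}$$

The usual Lagrangian is $\mathbb E[v_u-\kappa e_u]$, with ideal multiplier $\kappa=1/\lambda(x)$. If the multiplier model cannot represent this function, the set model can exploit the mismatch.

**Example 1.** Let $\alpha=0.1$, and let $X=0,1,2$ with probabilities $3/4,1/8,1/8$. The three densities equal $1/8,\,3/2,\,3/4$ on $[0.04,0.05]$ and $0,\,3/2,\,0$ on $(0.05,0.09]$. They are constant on each of the two remaining intervals and give $[0,0.05]$ mass $0.9$. Then $C^*(x)=[0,0.05]$ for every $x$.

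Model both the soft set and the multiplier as affine in $x$. The soft set
$$u=\mathbf 1_{[0,0.04]}+(x/2)\mathbf 1_{(0.05,0.09]}$$
has $e_u=(-0.00125,\,0.015,\,-0.0075)$, so $\mathbb E e_u=\mathbb E[Xe_u]=0$. Its mean volume is $0.0475$. Thus every solution of the constrained problem has risk at least $0.0025$, even with infinite data.

**The volume-aware multiplier.** Put $\Lambda=2/\alpha$ and $\kappa_0=1/(2M)$, and define
$$\kappa^*(x,v)=\begin{cases}\Lambda,&v<v^*(x),\\ \kappa_0,&v\ge v^*(x).\end{cases}$$

**Lemma 1 (Exact penalty).** *Fix $x$ and a soft set with volume $v$ and errors $\delta,e$. For every $\kappa\in[\kappa_0,\Lambda]$,*
$$\delta-\kappa e\ \ge\ \frac{|\delta|+|e|}{4M}-3M\,|\delta|\,|\kappa-\kappa^*(x,v)| .$$

The function $\kappa^*$ does not involve $\lambda(x)$. We therefore train a set model $s(x,y)$ together with a multiplier model $r(x,v)$.

**Algorithm 1.** The inputs are $n$ training pairs and $n'$ calibration pairs.

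1. For $t=1,\dots,n$:
   - Set $u_t=\operatorname{clip}_{[0,1]}s_t$, $\ v_t=v_{u_t}(X_t)$ and $\kappa_t=\operatorname{clip}_{[0,\Lambda]}r_t(X_t,v_t)$. Treat these as constants below. Draw $Y_t'$ uniformly from $[0,1]^q$.
   - **Set update.** Take a gradient step on
   $$\ell_t(s)=s(X_t,Y_t')_+-\kappa_t\min\{s(X_t,Y_t),1\}.$$
   - **Multiplier update.** Take a gradient step on
   $$\ell_t'(r)=u_t(X_t,Y_t)\,r(X_t,v_t)_+-(1-\alpha)\min\{r(X_t,v_t),\Lambda\}.$$
2. Set $\bar u=n^{-1}\sum_tu_t$.
3. Compute the calibration scores $U_i-\bar u(X_i,Y_i)$, with independent uniform $U_i\in[0,1]$. Append the value $1$, and let $\hat c$ be the $\lceil(n'+1)(1-\alpha)\rceil$-th smallest value.
4. Return $\widehat C(x)=\{y:\bar u(x,y)\ge U-\hat c\}$, with a fresh uniform $U$.

The soft set of $\widehat C$ is $\hat u=\operatorname{clip}_{[0,1]}(\bar u+\hat c)$. Its conditional coverage and volume are averages over $U$.

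## 5 Theoretical Properties

All observations are i.i.d. We first treat calibration, then give the general convergence bound, and then apply it to two model classes. Proofs are in the Appendix.

**Theorem 2 (Finite-sample marginal coverage).** *For any distribution, $\mathbb P(Y\in\widehat C(X))\ge1-\alpha$. In the setting of Section 3,*
$$\mathbb E\mathcal R(\hat u)\le\mathbb E\mathcal R(\bar u)+\frac{2\,\mathbb E\mathcal R(\bar u)+4/\sqrt{n'}}{\min\{\alpha,1-\alpha\}} .$$

It therefore suffices to bound the risk of $\bar u$.

### 5.1 Global Convergence

For fixed functions $s$ and $r$, define the approximation errors
$$A(s)=(1+\Lambda M)\,\mathbb E\int|s(X,y)-\mathbf 1_{C^*(X)}(y)|\,dy,$$
$$A'(r)=\mathbb E\sup_{v\in[0,1]}\Big\{\operatorname{dist}\big(r(X,v),[\kappa_0,\Lambda]\big)+3M|v-v^*(X)|\,|r(X,v)-\kappa^*(X,v)|\Big\}.$$
Define the regrets
$$\mathrm{Reg}(s)=\mathbb E\sum_t[\ell_t(s_t)-\ell_t(s)],\qquad \mathrm{Reg}'(r)=\mathbb E\sum_t[\ell'_t(r_t)-\ell'_t(r)].$$

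**Theorem 3 (Global convergence).** *For any update rules and all fixed $s,r$,*
$$\mathbb E\mathcal R(\bar u)\le4M\Big\{A(s)+A'(r)+\frac{\mathrm{Reg}(s)+\mathrm{Reg}'(r)}{n}\Big\}.$$

Both losses are convex in the model outputs. The approximation errors depend on the conditional law only through $C^*$ and $M$.

**Remark 1 (Deterministic sets).** If $f\ne\lambda$ almost everywhere, then (2) and $\mathcal R(\bar u)\to0$ imply that $\{\bar u>1/2\}$ converges to $C^*$ in measure.

### 5.2 Overparameterized Unions and Optimal Rates

Let $s$ and $r$ be nonnegative combinations of at most $N$ features $\phi_i(x,y)$ and $\phi_i'(x,v)$, with values in $[-1,1]$. Let $n\ge2$. Give each feature $\lceil\log_2n\rceil$ copies, with step sizes $\eta_j=2^{-j}/(2\Lambda)$ for $j\ge1$. Every weight starts at $1/(Nn)$ and takes the multiplicative gradient step
$$\theta\leftarrow\theta(1-\eta_jg),$$
where $g$ is its coordinate of a subgradient of the loss. Write
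$$L=\log(\Lambda Nn),\qquad \|\phi\|^2=\mathbb E\int\phi(X,y)^2dy,\qquad \|\phi'\|^2=\mathbb E\sup_v\phi'(X,v)^2 .$$

**Theorem 4 (Oracle inequality).** *For all $s=\sum c_i\phi_i$ and $r=\sum c_i'\phi_i'$ with coefficients in $[0,\Lambda]$,*
$$\mathbb E\mathcal R(\bar u)\le C_{\alpha,M}\Big\{A(s)+A'(r)+\sqrt{\tfrac Ln}\sum_i\big(c_i\|\phi_i\|+c_i'\|\phi_i'\|\big)+\tfrac Ln\Big(1+\sum_i(c_i+c_i')\Big)\Big\}.$$

Let $\Omega=\{(x,y):y\in C^*(x)\}$, and let $\Pi_j$ average over dyadic cubes of side $2^{-j}$.

**Assumption 1 (Regularity of the region).** $X\in[0,1]^p$, $p\ge1$, has density at most $\rho$, and $\|\mathbf 1_\Omega-\Pi_j\mathbf 1_\Omega\|_{L^1}\le\Gamma2^{-j}$ for all $j\ge0$.

By the Poincaré inequality on cubes, every set of finite perimeter satisfies the second condition. Components may appear, split and merge as $x$ varies.

Put $d=p+\max\{q,2\}$, and choose $J$ with $2^J\le(n/\log n)^{1/d}<2^{J+1}$. We use the following features.

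- For $s$: the functions $\pm\mathbf 1_Q$, for dyadic cubes $Q\subset[0,1]^{p+q}$ of side at least $2^{-J}$.
- For $r$: the constant, and $\mathbf 1_Q(x)\mathbf 1\{v<b\}$ for dyadic $Q\subset[0,1]^p$ of side $2^{-J}$ and $b\in2^{-J}\mathbb Z\cap[0,1]$.

Training takes $O(n^2\log n)$ arithmetic operations.

**Theorem 5 (Minimax rate).** *Under Assumption 1, this algorithm satisfies*
$$\mathbb E\mathcal R(\bar u)\le C\,(\log n/n)^{1/d},$$
*where $C$ depends only on $\alpha,M,\rho,\Gamma,p,q$. Conversely, every estimator of a soft set has expected risk at least $c_{\alpha,p,q}\,n^{-1/d}$ for some distribution with $M=2$, $\rho=1$ and $\Gamma=3$.*

A second response coordinate therefore costs nothing in the exponent. The rate is also faster than the $n^{-1/(p+q+2)}$ needed to estimate a Lipschitz conditional density.

**Corollary 2 (Many covariates).** *Let $X\in\{0,1\}^p$ and $q=1$. Suppose $C^*$ is a decision tree of depth $b\ge1$ with $S$ leaves, each carrying at most $K$ intervals. The bounded density may otherwise depend arbitrarily on all $p$ coordinates. With suitable features depending only on $p,b,n$, training takes $\mathrm{poly}(n,(2p+1)^b)$ time, and*
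$$\mathbb E\mathcal R(\bar u)\le C_{\alpha,M}\sqrt{SKb\log(pn)/n}.$$

### 5.3 Wide Networks

Let $s$ and $r$ be networks of even width $W$,
$$z\mapsto W^{-1/2}\sum_{j=1}^W(-1)^j\,\sigma(\langle w_j,(z,1)\rangle),$$
with logistic $\sigma$. Initialize the pairs $w_{2j-1}=w_{2j}$ as independent standard Gaussian vectors. Train all the $w_j$ by gradient steps of size $B/\sqrt n$, projected on the Euclidean ball of radius $B$ around the initialization.

**Theorem 6 (Consistency).** *Suppose $X$ has compact support in $\mathbb R^p$. If $B\to\infty$, $B^2/n\to0$ and $B^4/W\to0$, then $\mathbb E\mathcal R(\bar u)\to0$ for every bounded conditional density.*

## 6 Conclusions

Multimodality does not prevent gradient methods from reaching the HDR. At one covariate, noise and one interval per mode suffice. With covariates, it suffices to overparameterize the set and let the multiplier see its volume.

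The results have limits. They require a bounded density on a bounded response space, and we report no experiments. Theorem 1 is in continuous time. Theorem 6 concerns the nearly linear regime of wide networks and gives no rate. The covariate results train a soft indicator, so global convergence for networks that output endpoints, as in CoCP itself, remains open.

## References

[1] V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[2] X. Su, Z. Zhou, R. Luo. Co-optimization for adaptive conformal prediction. arXiv:2603.01719, 2026.

[3] J. Lei, L. Wasserman. Distribution-free prediction bands for non-parametric regression. *JRSS B*, 2014.

[4] R. Izbicki, G. Shimizu, R. Stern. CD-split and HPD-split: efficient conformal regions in high dimensions. *JMLR*, 2022.

[5] C. Gao, L. Shan, V. Srinivas, A. Vijayaraghavan. Volume optimality in conformal prediction with structured prediction sets. *ICML*, 2025.

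[6] I. Ohn. Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909, 2026.

[7] R. F. Barber, E. Candès, A. Ramdas, R. Tibshirani. The limits of distribution-free conditional predictive inference. *Information and Inference*, 2021.

[8] J. Brehmer, T. Gneiting. Scoring interval forecasts: equal-tailed, shortest, and modal interval. *Bernoulli*, 2021.

[9] S. Braun, M. I. Jordan, F. Bach. Super-level-set regression: conditional quantiles via volume minimization. arXiv:2605.06210, 2026.

[10] S. Kiyani, G. Pappas, H. Hassani. Length optimization in conformal prediction. *NeurIPS*, 2024.

[11] D. W. Müller, G. Sawitzki. Excess mass estimates and tests for multimodality. *JASA*, 1991.

[12] R. Holley, S. Kusuoka, D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.*, 1989.

[13] M. Jerrum, A. Sinclair. Approximating the permanent. *SIAM J. Comput.*, 1989.

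[14] I. Steinwart, D. Hush, C. Scovel. A classification framework for anomaly detection. *JMLR*, 2005.

[15] C. Jung, G. Noarov, R. Ramalingam, A. Roth. Batch multivalid conformal prediction. *ICLR*, 2023.

[16] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[17] C. Scott, R. Nowak. Minimax-optimal classification with dyadic decision trees. *IEEE Trans. Inf. Theory*, 2006.

[18] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

[19] L. Payne, H. Weinberger. An optimal Poincaré inequality for convex domains. *Arch. Rational Mech. Anal.*, 1960.

[20] M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.

## Appendix A: Proofs for the Endpoint Dynamics

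### A.1 Standing Notation and Auxiliary Lemmas

Write $\gamma=1+H/T$ and $Z_K=\int_{[0,1]^{2K}}e^{\mathcal E/T}$. Adding two points $a,b$ to a configuration *toggles* its set between them. The function $\mathcal E$ is $H$-Lipschitz in each coordinate, and for $a\in[0,1]$,
$$\int_0^1e^{-H|a-a'|/T}\,da'\ge1/\gamma. \tag{3}$$

**Lemma 2 (Transfer of a pair).** *Let $s$ and $t$ be sorted configurations of $2k$ and $2k+2$ points. Some adjacent pair of $t$ can be moved from $t$ to $s$ without changing $\mathcal E(s)+\mathcal E(t)$.*

*Proof.* Put $s_0=0$ and $s_{2k+1}=1$. Take the least $i\ge1$ with $t_{i+1}\le s_i$. Then $s_{i-1}\le t_i\le t_{i+1}\le s_i$. On $(t_i,t_{i+1})$, the configurations have $i-1$ and $i$ points to the left, respectively. Their sets disagree there, so toggling both preserves the sum. ∎

Define $\Theta=6K^2\gamma^2e^{\Delta_K/T}$.

**Lemma 3 (Disagreement bound).** *Fix a configuration $I$ and an interval $[a,b]$, and let $I'$ be $I$ toggled on $[a,b]$. For $F\sim\pi$,*
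$$e^{\mathcal E(I)/T}\;\mathbb P\big(C(F)\text{ and }C(I)\text{ disagree a.e. on }[a,b]\big)\le\Theta\,e^{\mathcal E(I')/T}.$$

*Proof.* Apply Lemma 2 with $s$ optimal for $E_K$. It shows that every configuration of $2K+2$ points has a pair whose removal loses at most $\Delta_K$. Summing over pairs of coordinates gives
$$Z_{K+1}\le\tbinom{2K+2}{2}e^{\Delta_K/T}Z_K\le6K^2e^{\Delta_K/T}Z_K .$$
Using (3) twice,
$$\int e^{\mathcal E(F,a,b)/T}dF\le\gamma^2Z_{K+1}\le\Theta Z_K.$$
On the event in the lemma, $\mathcal E(I)+\mathcal E(F)=\mathcal E(I')+\mathcal E(F,a,b)$. Exponentiate and integrate over $F$. ∎

### A.2 Proof of Theorem 1

Let $\varphi$ be symmetric and Lipschitz, and put $\mathcal D=\int|\nabla\varphi|^2d\pi$. Take independent $I,F\sim\pi$, viewed as unordered sets. Then $\operatorname{Var}_\pi\varphi=\frac12\mathbb E(\varphi(I)-\varphi(F))^2$.

**Step 1: exchanges.** Sort $I\cup F$ as $z_1<\dots<z_{4K}$. The two sets disagree exactly on the $2K$ *segments* $[z_{2j-1},z_{2j}]$. Call a segment *split* if it has one end in each configuration. Otherwise it is *owned* by one of them. Since $|I|=|F|$, they own equally many segments.

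Condition on the $z_j$ and on which segments are split. This determines $\mathbf 1_{C(I)}+\mathbf 1_{C(F)}$. The sum is one on the segments. Elsewhere, both indicators equal the parity of the number of split segments to the left.

Hence $\mathcal E(I)+\mathcal E(F)$ is conditionally constant, and the conditional law is uniform. The split segments have independent fair orientations, and independently $I$ owns a uniformly chosen half of the others.

Now transform $(I,F)$ into $(F,I)$. First swap the ends of each split segment, from left to right. Then exchange one owned segment from each side at a time, listing the segments originally owned by each side in independent uniformly random orders. There are at most $2K$ steps, and we pad with idle steps. By symmetry, every intermediate pair has the law of $(I,F)$.

Let $\mathcal S=\{(a,y)\in[0,1]^2:|a-y|\le1/\gamma\}$. For a configuration $O$ of $2K-2$ points, let $\bar\varphi(O)$ be the uniform average of $\varphi(O,a,y)$ over $\mathcal S$. Define
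$$\Psi_1=\sum_{\text{split segments}}\big(\varphi(I)-\varphi(I\text{ after the swap})\big)^2,$$
$$\Psi_2=\sum_{[a,b]\text{ owned by }I}\big(\varphi(I)-\bar\varphi(I\setminus\{a,b\})\big)^2.$$
The configurations before and after an exchange of owned segments share the same $O$. Each step therefore has mean squared increment at most $\mathbb E\Psi_1+4\mathbb E\Psi_2$. By Cauchy–Schwarz,
$$\operatorname{Var}_\pi\varphi\le2K^2(\mathbb E\Psi_1+4\,\mathbb E\Psi_2). \tag{4}$$

**Step 2: sliding an endpoint.** Let $I^{i\to y}$ be $I$ with coordinate $i$ replaced by $y$. The term of $\Psi_1$ belonging to $I_i$ is at most the integral of $(\partial_i\varphi(I^{i\to y}))^2$ over its segment. For $y$ in that segment, the sets disagree between $I_i$ and $y$, and toggling there gives $C(I^{i\to y})$. Lemma 3 yields
$$\mathbb E\Psi_1\le\Theta\sum_i\iint(\partial_i\varphi(I^{i\to y}))^2\,\pi(I^{i\to y})\,dy\,dI=\Theta\mathcal D .$$

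**Step 3: shrinking and transporting a pair.** Fix coordinates $i\ne j$. Write $I=(O,a,b)$ with $a=I_i<b=I_j$. Let $\omega(I)$ be $\pi(I)$ times the probability over $F$ that $[a,b]$ is a segment.

Lemma 3 gives $\omega(I)\le\Theta\pi(O,a,y)$ for all $y\in[a,b]$. The value $\pi_O=\pi(O,a,a)$ does not depend on $a$, and $\pi_O\le e\,\pi(O,\cdot,\cdot)$ on $\mathcal S$. Let $\mathcal S_a$ be the section of $\mathcal S$ at $a$. Then
$$\omega(I)\le\Theta\pi_O,\qquad \omega(I)\le e\Theta\,\pi(O,a,y)\quad\text{for }y\in[a,b]\cup\mathcal S_a .$$
Slide $b$ to a uniform point of $\mathcal S_a$, an interval of length at least $1/\gamma$. This gives
$$(\varphi(I)-\bar\varphi(O))^2\le2\int_{[a,b]\cup\mathcal S_a}(\partial_j\varphi(O,a,y))^2dy+2\gamma\int_{\mathcal S_a}(\varphi(O,a,y)-\bar\varphi(O))^2dy .$$

Multiply by $\omega(I)$ and integrate over $I$. The first term contributes at most $2e\Theta\int(\partial_j\varphi)^2d\pi$. For the second, a convex domain has Poincaré constant at most $(\mathrm{diam}/3.14)^2$ [19], which is below one for $\mathcal S$. So the second term contributes at most
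$$2\gamma\Theta\int\pi_O\int_{\mathcal S}\big[(\partial_i\varphi)^2+(\partial_j\varphi)^2\big]\,da\,dy\,dO\le2e\gamma\Theta\int\big[(\partial_i\varphi)^2+(\partial_j\varphi)^2\big]d\pi .$$
Summing over $(i,j)$ gives $\mathbb E\Psi_2\le12e\gamma K\Theta\mathcal D$. By (4),
$$\operatorname{Var}_\pi\varphi\le2K^2(1+48e\gamma K)\Theta\mathcal D\le1600K^5\gamma^3e^{\Delta_K/T}\mathcal D .$$
This is the upper bound.

**Step 4: sharpness.** Suppose $\Delta_K>0$, and let the sorted configuration $t$ attain $E_{K+1}$. Removing any adjacent pair of $t$ loses at least $\Delta_K$, so its points are distinct.

Let $s$ be a sorted configuration of $2K$ distinct points with $s_1=t_2$. We show that $\mathcal E(s)$ can be increased by $\Delta_K$ on either side of the surface $\{s_1=t_2\}$.

- Moving $s_1$ left to $t_1$ gains at least $\Delta_K$.
- If $s_2\ge t_3$, moving $s_1$ right to $t_3$ gains at least $\Delta_K$.
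- If $s_2<t_3$, optimality of $t$ gives $\int_{t_2}^{s_2}(f-\lambda)\le0$. Delete $s_1,s_2$ at no loss. By Lemma 2, insert a pair from $(t_3,\dots,t_{2K+2})$. This gains at least $\Delta_K$, and the smallest point now exceeds $t_2$.

Let $a=\sup\{\mathcal E(s):s_1=t_2\}$. By continuity, the supremum of $\mathcal E$ on each side is at least $a+\Delta_K$.

Given $\varepsilon>0$, take $\varphi=\operatorname{clip}_{[-1,1]}((s_1-t_2)/\eta)$ with $\eta$ small. Then $\mathcal E\le a+\varepsilon$ wherever $\nabla\varphi\neq0$. Each of the sets $\{\varphi=\pm1\}$ contains an open set on which $\mathcal E\ge a+\Delta_K-\varepsilon$. Hence
$$\operatorname{Var}_\pi\varphi\ge c\,e^{(\Delta_K-2\varepsilon)/T}\,\mathcal D,$$
with $c>0$ independent of $T$. ∎

### A.3 Proof of Corollary 1

Define the gap
$$G_\lambda(C)=\int_C(\lambda-f)_++\int_{C^c}(f-\lambda)_+ .$$
The hypothesis gives $\Delta_K=0$ and $G_\lambda(C(t))=E_K-\mathcal E(t)$. For $\lambda\in[0,2M]$ we may take $H=2M$, and then $G_\lambda\le H$.

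**One run.** Fix $\eta\le\min\{\alpha/2,1-\alpha\}$. By (3), $Z_K\ge\gamma^{-2K}e^{E_K/T}$. Nonnegativity of relative entropy gives $\mathbb E_\pi\mathcal E\ge T\log Z_K$. With $T=\eta^2/(16K^2H)$,
$$\mathbb E_\pi G_\lambda\le2KT\log\gamma\le2K\sqrt{HT}=\eta/2 .$$
The symmetrized initial density relative to $\pi$ is at most $R_0e^{H/T}$. Its $L^2(\pi)$ distance from one decays at least as fast as $e^{-\tau/\tau_{\rm rel}}$. So after time $\tau_{\rm rel}\{H/T+\log(2R_0H/\eta)\}$, the expected gap is at most $\eta$.

We use $k=O(\log(M/\eta))$ runs. Replace $\eta$ by $\eta\zeta/k$ in the preceding paragraph. By Markov's inequality, all runs then have gap at most $\eta$ with probability at least $1-\zeta$.

**Bisection.** At $\lambda=\alpha/2$, the output misses mass at most $\alpha/2+\eta\le\alpha$. At $\lambda=2M$, it covers mass at most $\eta\le1-\alpha$. Bisection therefore gives levels $\lambda_-<\lambda_+\le\lambda_-+\eta$ whose outputs $C_-,C_+$ have coverages on opposite sides of $1-\alpha$. By continuity, for some $z$ the splice
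$$C=(C_-\cap[0,z])\cup(C_+\cap(z,1])$$
has coverage exactly $1-\alpha$.

The gap is 1-Lipschitz in $\lambda$, so $G_{\lambda_-}(C)\le G_{\lambda_-}(C_-)+G_{\lambda_-}(C_+)\le3\eta$. Since $C$ and $C^*$ have equal mass,
$$\lambda_-(|C|-v^*)=G_{\lambda_-}(C)-G_{\lambda_-}(C^*)\le3\eta .$$
As $\lambda_-\ge\alpha/2$, it suffices to take $\eta\le\alpha\varepsilon/6$. ∎

## Appendix B: Proofs for Algorithm 1

### B.1 Proof of Lemma 1

By (2), $e\le\lambda\delta$. First take $\kappa=\kappa^*$.

- If $\delta<0$, then $e\le-\alpha|\delta|$. So $\delta-\Lambda e\ge|e|/\alpha\ge\max\{|\delta|,|e|\}$.
- If $\delta\ge0$ and $e\ge0$, then $e\le M\delta$. So $\delta-\kappa_0e\ge\delta/2\ge(\delta+e)/(4M)$.
- If $\delta\ge0$ and $e<0$, then $\delta-\kappa_0e=\delta+|e|/(2M)$.

Next, let $\kappa$ be the other endpoint of $[\kappa_0,\Lambda]$. Since $e_+\le M|\delta|$,
$$\frac{|\delta|+|e|}{4M}-(\delta-\kappa e)\le\Big(\frac32+\Lambda M\Big)|\delta|\le3M(\Lambda-\kappa_0)|\delta| .$$
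Here we used $\Lambda M\ge2$ and $\kappa_0\le\Lambda/4$. Both sides of the claim are affine in $\kappa$ on $[\kappa_0,\Lambda]$, so it holds throughout. ∎

### B.2 Proof of Theorem 2

Marginal validity follows from exchangeability of the scores [1].

Condition on the training stage. The score has a continuous distribution function $\Phi(c)$, which is the marginal coverage of $\operatorname{clip}(\bar u+c)$. For $u,c\in[0,1]$,
$$\operatorname{clip}(u+c)\ge u+c(1-u),\qquad \operatorname{clip}(u-c)\le(1-c)u .$$
Also $|\Phi(0)-(1-\alpha)|\le\mathcal R(\bar u)$. It follows that for $c\in[-1,1]$,
$$\min\{\alpha,1-\alpha\}\,|c|\le|\Phi(c)-(1-\alpha)|+\mathcal R(\bar u).$$

The variable $\Phi(\hat c)$ is a uniform order statistic, or equals one if the appended value is chosen. Its mean is within $1/(n'+1)$ of $1-\alpha$, and its variance is at most $1/(4n')$. Hence $\mathbb E|\Phi(\hat c)-(1-\alpha)|\le2/\sqrt{n'}$.

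Finally, $|\hat u-\bar u|\le|\hat c|$ gives $\mathcal R(\hat u)\le\mathcal R(\bar u)+2|\hat c|$. ∎

### B.3 Proof of Theorem 3

Let $\mathbb E_t$ condition on the past and on $X_t$. This fixes $v_t$, $\kappa_t$, and the errors $\delta_t,e_t$ of $u_t$ at $X_t$.

Since $(s_t)_+\ge u_t\ge\min\{s_t,1\}$,
$$\mathbb E_t\ell_t(s_t)\ge v_t-\kappa_t(1-\alpha+e_t).$$
The set $C^*$ has conditional coverage $1-\alpha$, and both hinge functions are 1-Lipschitz. Hence
$$\mathbb E_t\ell_t(s)\le v^*(X_t)-\kappa_t(1-\alpha)+(1+\Lambda M)\int|s(X_t,y)-\mathbf 1_{C^*(X_t)}(y)|\,dy .$$

For the multiplier, let $\tilde\kappa_t$ be the projection of $r(X_t,v_t)$ on $[\kappa_0,\Lambda]$. The loss $\ell_t'$ is 1-Lipschitz in the model output, and the same clipping inequalities give
$$\mathbb E_t\ell_t'(r_t)\ge\kappa_te_t,\qquad \mathbb E_t\ell_t'(r)\le\tilde\kappa_te_t+|r(X_t,v_t)-\tilde\kappa_t| .$$

When the two regrets are added, the terms $\kappa_te_t$ cancel:
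$$\mathrm{Reg}(s)+\mathrm{Reg}'(r)+nA(s)\ge\sum_t\mathbb E\big[\delta_t-\tilde\kappa_te_t-|r(X_t,v_t)-\tilde\kappa_t|\big].$$
Apply Lemma 1, using $|\tilde\kappa_t-\kappa^*|\le|r-\kappa^*|$ at $(X_t,v_t)$. Since $X_t$ is independent of $u_t$, the right side is at least
$$\frac1{4M}\sum_t\mathbb E\mathcal R(u_t)-nA'(r).$$
Convexity of $\mathcal R$ completes the proof. ∎

### B.4 Proofs of Theorem 4 and Corollary 2

Consider one weight with step size $\eta$. Since $|g_t|\le2\Lambda$, we have $|\eta g_t|\le1/2$. The update and the inequality $\log(1-z)\ge-z-z^2$ give
$$\eta\sum_tg_t\theta_t=\theta_1-\theta_{n+1},\qquad \log\frac{\theta_{n+1}}{\theta_1}\ge-\eta\sum_tg_t-\eta^2\sum_tg_t^2 .$$
For $c\in[0,\Lambda]$, use $c\log(\theta_{n+1}/c)\le\theta_{n+1}$ to obtain
$$\sum_tg_t(\theta_t-c)\le\frac{\theta_1}\eta+c\Big(\frac L\eta+\eta\sum_tg_t^2\Big).$$
Over all weights of one model, the terms $\theta_1/\eta$ sum to at most $8\Lambda$.

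For a given feature, put $V=\mathbb E\sum_tg_t^2\le4\Lambda^2n$. One of its copies satisfies
$$L/\eta_j+\eta_jV\le3\sqrt{LV}+8\Lambda L.$$
Indeed, take $\eta_j$ within a factor of two below $\sqrt{L/V}$, or take $\eta_1$ if $\sqrt{L/V}>\eta_1$. Assign the feature's coefficient to that copy.

We have $V\le4\Lambda^2Mn\|\phi_i\|^2$ for a set feature and $V\le n\|\phi_i'\|^2$ for a multiplier feature. By convexity, the sums of these coordinate bounds dominate the two regrets. Theorem 3 now gives Theorem 4. ∎

For Corollary 2, take the indicators of subcubes of codimension at most $b$. Multiply them by indicators of intervals with endpoints in $n^{-1}\mathbb Z$, in $y$ for $s$ and in $v$ for $r$. Then $N\le(2p+1)^b(n+1)^2$.

Rounding the endpoints and volumes gives $A+A'=O(K/n)$ with $O(SK)$ features. By Cauchy–Schwarz, their norms sum to $O(\sqrt{SK})$. Theorem 4 and $\mathcal R\le2$ give the bound. ∎

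### B.5 Proof of Theorem 5

**Upper bound.** Put $D=p+q\le d$. We have $N=O(n)$, so $L/n\lesssim2^{-Jd}$.

Take $s=\Pi_J\mathbf 1_\Omega$, for which $A(s)\lesssim2^{-J}$. Expand
$$s=\Pi_0\mathbf 1_\Omega+\sum_{j=1}^J(\Pi_j-\Pi_{j-1})\mathbf 1_\Omega$$
in signed cube indicators. The coefficients are at most one. At level $j\ge1$ they sum to at most $3\Gamma2^{j(D-1)}$, and each feature has norm at most $\sqrt\rho\,2^{-jD/2}$. Since $d\ge3$, their total contribution in Theorem 4 is of order at most
$$\sum_{j\le J}\Big(2^{j(d/2-1)}\sqrt{L/n}+2^{j(d-1)}L/n\Big)\lesssim2^{-J}.$$

For each covariate cube $Q$ of side $2^{-J}$, let $b_Q$ be the Lebesgue average of $v^*$ on $Q$, rounded to the grid. Take
$$r=\kappa_0+(\Lambda-\kappa_0)\sum_Q\mathbf 1_Q(x)\mathbf 1\{v<b_Q\}.$$
It differs from $\kappa^*$ only when $v$ lies between $v^*(x)$ and $b_Q$. Integrating Assumption 1 over $y$ therefore gives $A'(r)\lesssim2^{-J}$. There are $2^{Jp}+1$ features, and their norms sum to at most $2^{Jp/2}+1$. Since $p\le d-2$, they also contribute $O(2^{-J})$.

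**Lower bound.** Let $X$ be uniform, and let $h$ be a negative power of two. We use Assouad's method. Under a uniform prior on bits, suppose flipping any bit changes the law of the sample by at most $1/2$ in total variation. Then every test of that bit errs with probability at least $1/4$.

*First family.* Take $h\asymp n^{-1/(p+2)}$ with $nh^{p+2}\le1$. On each covariate cube of side $h$, a bit selects one of two densities.

- The uniform density, with HDR $\{y_1\le1-\alpha\}$.
- The density equal to $1+h\alpha$ on $\{y_1\le1-\alpha\}$ and $1-h(1-\alpha)$ elsewhere, with HDR $\{y_1\le(1-\alpha)/(1+h\alpha)\}$.

The two volumes differ by at least $\alpha(1-\alpha)h/2$. One flip has Kullback–Leibler divergence at most $nh^{p+2}/4$, hence total variation below $1/2$. So the average of $\mathbb E|\delta_u|$ over the family is $\gtrsim h$.

*Second family.* Put $w=(1-\alpha)/2$, and take $h\asymp n^{-1/D}$ with $h\le wn^{-1/D}$. Partition the coordinates $(x,y_2,\dots,y_q)$ into cubes of side $h$. Over each cube, let $\Omega$ consist of $\{y_1<w-h\}$ and one of $\{w-h\le y_1<w\}$ and $\{w\le y_1<w+h\}$, chosen by a bit.

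Set $f=2$ on $\Omega$ and $f=2\alpha/(1+\alpha)<1$ elsewhere. Every section of $\Omega$ has volume $w$ and is an HDR. Equation (2) with $\lambda=3/2$ gives $\mathcal R(u)\ge\|u-\mathbf 1_\Omega\|_1/3$. One flip has total variation at most $2nh^D\le1/2$. Each of the $h^{1-D}$ bits therefore contributes order $h^D$, and the average risk is $\gtrsim h$.

Both families satisfy Assumption 1 with $\Gamma=3$. If $2^{-j}\ge h$, the boundary of $\Omega$ meets at most three layers of cubes. If $2^{-j}<h$, it cuts at most three cubes in each column parallel to the $y_1$ axis. The larger of the two lower bounds has order $n^{-1/d}$. ∎

### B.6 Proof of Theorem 6

**Regret.** On the compact input domain, the parameter gradient of a network is $O(1)$, and its Hessian has operator norm $O(W^{-1/2})$. The losses are convex and $2\Lambda$-Lipschitz in the outputs. So for parameters $w_t,w$ in the ball, with $g_t$ the gradient used at step $t$,
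$$\ell_t(w_t)-\ell_t(w)\le\langle g_t,w_t-w\rangle+O(B^2/\sqrt W).$$
Telescoping $\|w_t-w\|^2$ gives $\sum_t\langle g_t,w_t-w\rangle=O(B\sqrt n)$. The same holds for $\ell_t'$. Both regrets are thus $o(n)$, uniformly over the balls.

**Continuous comparators.** Fix $\varepsilon>0$. Continuous functions are dense in $L^1$, so some continuous $s$ has $A(s)\le\varepsilon$. Choose a continuous $\tilde v$ with $\mathbb E|\tilde v-v^*|\le\varepsilon$. Let $r$ equal $\Lambda$ for $v\le\tilde v(x)-\varepsilon$, equal $\kappa_0$ for $v\ge\tilde v(x)$, and be linear in $v$ in between. Then $A'(r)\le6M\Lambda\varepsilon$. Both $A$ and $A'$ are Lipschitz in the uniform norm.

**Approximation within the ball.** The ridge functions of a continuous nonpolynomial activation span a dense subspace of the continuous functions on any compact set [20]. Thus each of $s,r$ is within $\varepsilon$ of a finite sum $\sum_ic_i\sigma'(\langle\omega_i,(z,1)\rangle)$ with distinct $\omega_i$.

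Choose disjoint neighborhoods $V_i$ of the $\omega_i$, so small that moving each $\omega_i$ within $V_i$ changes the sum by at most $\varepsilon$. Let $N_i$ count the neurons initialized in $V_i$. The ratio $N_i/W$ converges in probability to a positive constant.

Shift the bias of each neuron $j$ initialized in $V_i$ by $(-1)^jc_i\sqrt W/N_i$. The squared displacement is $\sum_ic_i^2W/N_i=O_{\mathbb P}(1)$, so the new parameter lies in the ball with probability tending to one. The initial network is zero. By Taylor's formula, the shifted network is within $2\varepsilon+O_{\mathbb P}(W^{-1/2})$ of its target.

Apply Theorem 3 conditionally on the initialization, and use $\mathcal R\le2$ on the exceptional event. This gives $\limsup\mathbb E\mathcal R(\bar u)\le C_{\alpha,M}\,\varepsilon$. Let $\varepsilon\to0$. ∎
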